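# Efficient Pre-Training Is No Better Than Subsampling the Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Joint methods for high-dimensional transfer learning, such as co-regularization, return to the source data for every new target. The two-step paradigm keeps only a pre-trained model. We determine what the second choice costs. Consider $s$-sparse generalized linear models with $p$ covariates, $n_0$ target observations and $K$ sources, a few of which share the target parameter and together hold $n_{\mathcal S}$ observations. Under the planted clique conjecture, efficient pre-training into $B\le Kp$ bits followed by efficient fine-tuning has optimal squared error of exact order
$$\frac{s\log p}{\,n_0+n_{\mathcal S}B/(Kp)\,}.$$
Keeping a random subset of the sources attains this rate. The barrier is computational: there are regimes in which unrestricted pre-training attains the pooled rate with $O(Ks\log p)$ bits, while every efficiently trained model of that size gives only the target-only rate.

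## 1 Introduction

Transfer learning uses data from related source tasks to reduce the error on a target task. In *hypothesis transfer learning* (Kuzborskij and Orabona, 2013), the sources are first condensed into a pre-trained model, which is later fine-tuned on the target sample. The source data can then be discarded, and one model serves every future target.

The best guarantees for high-dimensional regression with many sources do not have this form. The methods of Li et al. (2022) and Tian and Feng (2023) run in two steps, but the target determines which sources enter the first. Liu et al. (2025) argue that a pre-trained parameter is a poor carrier of source knowledge, and propose Co-Regularization Transfer (CoRT), which fits all tasks jointly. They point out that CoRT must be retrained for each new target, and leave an alternative training scheme as an open problem.

Comparing particular algorithms cannot settle this problem, because a pre-trained model could be any function of the source data. We therefore ask:

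*How much of the source data must be kept for fine-tuning to match joint training?*

We answer this question, up to constant factors, for sparse generalized linear models (GLMs) in which the similar sources form a small part of a large collection.

- Under the planted clique conjecture, an efficiently trained model of $B$ bits is worth exactly a fraction of order $B/(Kp)$ of the relevant source observations. Matching the pooled rate takes $\Omega(Kp)$ bits, enough to store a dense vector for every source (Theorem 1).
- With unlimited computation, $O(Ks\log p)$ bits can suffice. Thus no purely information-theoretic argument could prove the lower bound (Theorem 2).
- The lower bound persists on instances where an efficient target-guided method finds the similar sources and attains the pooled rate. This separates joint training from all efficient two-step schemes with small models, by a factor polynomial in $p$ (Theorem 3).

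**Related Works.** Li et al. (2022) established minimax rates for sparse transfer with full access to the sources. Chakraborty and Maity (2026) study the cost of not knowing how similar the sources are. Our lower bound holds even when the fine-tuner is told which sources are similar. The distributed methods of Lee et al. (2017) and He et al. (2024) keep one dense vector per source. Lower bounds for such methods (Shamir, 2014; Braverman et al., 2016) restrict communication between machines, and do not apply to a pre-trainer that sees all sources at once. The same is true of communication and streaming bounds for planted problems (Rashtchian et al., 2021; Garg et al., 2026).

Brown et al. (2021) give information-theoretic lower bounds on model size. The closest precedent for our result is Garg et al. (2022). They construct cryptographic learning tasks on which efficient learners need larger models than unrestricted learners, and ask whether this also happens in practical problems. We obtain such a gap in ordinary sparse regression, together with a sharp trade-off between size and risk.

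Our reduction belongs to the line of Berthet and Rigollet (2013), Ma and Wu (2015) and Brennan et al. (2018). It uses the hardness amplification of Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025), of which Lemmas 4 and 5 are rectangular versions. Packing many instances into one input, so that a short summary must forget most of them, is an idea from instance compression (Dell and van Melkebeek, 2014; Drucker, 2015). The new ingredient is a packing of optimal density that efficient algorithms cannot notice.

## 2 Transfer via a Pre-Trained Model

**Problem Setup.** Task $0$ is the target and tasks $1,\dots,K$ are sources. The dataset $\mathcal D^{(k)}$ consists of independent pairs with
$$x\sim N(0,I_p),\qquad \mathbb P(y\mid x)=\rho(y)\exp\{y\,x^\top\beta^{(k)}-\psi(x^\top\beta^{(k)})\}.$$
The target has $n_0$ observations and each source has $n$. The datasets are independent.

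**Similar and Outlier Tasks.** Let $\Theta(h)$ consist of all $(\beta^{(0)},\dots,\beta^{(K)},\mathcal S)$ with $\mathcal S\subset[K]$ and $|\mathcal S|\ge a$ such that
$$\|\beta^{(k)}\|_0\le s,\quad \|\beta^{(k)}\|_2\le1\quad(0\le k\le K),\qquad \|\beta^{(k)}-\beta^{(0)}\|_1\le h\quad(k\in\mathcal S).$$
Sources outside $\mathcal S$ are outliers. We write $n_{\mathcal S}=an$.

### 2.1 Two-Step Schemes with a Size Budget

**Definition 1.** *A $B$-bit two-step scheme is a pair of maps*
$$M=\mathsf{Pre}(\mathcal D^{(1)},\dots,\mathcal D^{(K)})\in\{0,1\}^B,\qquad \hat\beta=\mathsf{Fine}(M,\mathcal D^{(0)},\mathcal S).$$
*The maps may share random bits and may depend on $p,K,n,n_0,s,a,h$. A sequence of schemes is efficient if both maps are Boolean circuits of size polynomial in $p$, reading real inputs to polynomially many binary digits.*

The model $M$ can be a list of sparse fits, a sketch, a synthetic dataset or the weights of a network. We define its effective sample size as
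$$N_B=n_0+\frac{B}{Kp}\,n_{\mathcal S}.$$

### 2.2 Subsampled Transfer

Put $\tilde y=y-\psi'(0)$. The score $z^{(k)}$ is the average of $\tilde y\,x$ over $\mathcal D^{(k)}$. Its mean is $\theta^{(k)}=\Gamma(\beta^{(k)})$, where $\Gamma(\beta)=\mathbb E[x\,\psi'(x^\top\beta)]$.

By Lemma 1, $\Gamma$ maps the unit ball bijectively onto a ball. Let $\Gamma^\dagger$ denote projection onto that ball followed by $\Gamma^{-1}$. Let $\mathrm{ST}_\lambda$ denote soft thresholding, and set $\lambda(N)=C_\lambda\sqrt{\log p/N}$. Here $C_\lambda$ and $C_1$ below are large constants.

**Algorithm 1: Subsampled Transfer**

1. *Pre-training.* Draw $\lfloor B/(C_1p)\rfloor$ sources uniformly without replacement. Round each of their scores to the grid $n^{-1/2}\mathbb Z^p$, independently and without bias. Store each index and rounded score in a slot of $C_1p$ bits, writing zero on overflow.
2. *Fine-tuning.* If $n_0\ge N_B/2$, return $\Gamma^\dagger(\mathrm{ST}_{\lambda(n_0)}(z^{(0)}))$. Otherwise let $\bar z$ average the $a'$ stored scores with index in $\mathcal S$, and return $\Gamma^\dagger(\mathrm{ST}_{\lambda(a'n)}(\bar z))$. Return zero if $a'=0$.

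### 2.3 Target-Guided Transfer

Our benchmark for joint training is a simple select-then-pool rule, in the spirit of Tian and Feng (2023) and Liu et al. (2025). It sees all the data but is not given $\mathcal S$. It computes
$$\hat w=\mathrm{ST}_{\lambda(n_0)}(z^{(0)}),\qquad \hat{\mathcal S}=\{k:\langle\hat w,z^{(k)}\rangle>\lambda(n)\|\hat w\|_2\},\tag{1}$$
and then treats the scores in $\hat{\mathcal S}$ as in the second case of Step 2.

## 3 Theoretical Analysis

All statements concern sequences of problems with $p\to\infty$. Constants depend only on $\psi$ and on the number $\epsilon$ below. Proofs are in Appendices B and C.

**Assumption 1.** *There is a constant $\bar\psi$ with $0<\psi''\le\bar\psi$ on $\mathbb R$.*

This covers linear and logistic regression.

**Assumption 2.** *For a fixed $\epsilon>0$, we have $K,n\le p^{1/\epsilon}$ and*
$$a\ge p^\epsilon,\quad s\ge\log p,\quad a\vee s\le(K\wedge p)^{1/100},\quad n\ge as^2,\quad 1\le n_0\le n_{\mathcal S}.$$

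Each source can therefore be estimated consistently by itself, and few sources are relevant to a given target.

**Assumption 3** (Planted clique; Jerrum, 1992; Kučera, 1995). *Along no infinite sequence of $\nu$ can polynomial-size circuits distinguish, with total error tending to zero, between $G(\nu,1/2)$ and $G(\nu,1/2)$ with a uniformly planted clique of size $\lfloor\nu^{1/3}\rfloor$.*

This is the usual conjecture in its non-uniform form, at a clique size well below $\sqrt\nu$.

### 3.1 Main Theoretical Results for Efficient Pre-Training

**Theorem 1** (Size–risk law). *Suppose Assumptions 1 and 2 hold, $0\le B\le Kp$, $N_B\ge np^\epsilon$ and $0\le h\le n_0^{-1/2}$.*

*(a) Algorithm 1 is an efficient $B$-bit scheme, and*
$$\sup_{\Theta(h)}\mathbb E\|\hat\beta-\beta^{(0)}\|_2^2\lesssim\frac{s\log p}{N_B}+h^2 .$$

*(b) Under Assumption 3, every efficient $B$-bit scheme satisfies, for all large $p$,*
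$$\sup_{\Theta(h)}\mathbb E\|\hat\beta-\beta^{(0)}\|_2^2\gtrsim\frac{s\log p}{N_B}+h^2 .$$

**Discussion.** Take $h=0$ and $np^\epsilon\le n_0\ll n_{\mathcal S}$, so that the theorem covers every $B\le Kp$. Improving on the target-only rate requires $B\gg Kp\,n_0/n_{\mathcal S}$. Attaining the pooled rate requires $B\gtrsim Kp$. Neither threshold benefits from sparsity. The hard instances have no covariate shift, their similar sources share the target parameter exactly, and their outliers are pure noise.

**Remark 1.** The lower bound $h^2$ holds even with full access to the data, in agreement with Li et al. (2022). At $h=n_0^{-1/2}$ it does not vanish as the total sample size $N$ grows. Hence the heterogeneity term $h\sqrt{\log p/N}$ in the squared-error bound of Liu et al. (2025, Theorem 1) requires conditions beyond those stated there. We do not use that theorem.

### 3.2 Main Theoretical Results for Separation

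**Theorem 2** (Unrestricted pre-training). *Suppose Assumptions 1 and 2 hold and $s\ge a^2$. There is a two-step scheme, not required to be efficient, with $B=O(Ks\log p)$ and*
$$\sup_{\Theta(h)}\mathbb E\|\hat\beta-\beta^{(0)}\|_2^2\lesssim\frac{s\log p}{n_{\mathcal S}}+h^2 .$$

Let $\Theta_{\rm sep}\subset\Theta(0)$ consist of the configurations in which every outlier has support disjoint from that of $\beta^{(0)}$, and
$$\sum_j(\beta_j^{(0)})^2\,\mathbb 1\{|\beta^{(0)}_j|\ge(\log p)/\sqrt{n_0}\}\ge(\log p)^2/n .\tag{2}$$
Condition (2) says that the coefficients visible in the target sample are strong enough to be tested on a single source.

**Theorem 3** (Joint training without an oracle). *Suppose Assumptions 1 and 2 hold, $s\ge a^2$ and $n_0\ge np^\epsilon$.*

*(a) The target-guided estimator has risk $\lesssim s\log p/n_{\mathcal S}$ uniformly on $\Theta_{\rm sep}$.*

*(b) Under Assumption 3, every efficient scheme with $B\le Kp$ has maximal risk $\gtrsim s\log p/N_B$ on $\Theta_{\rm sep}$ for all large $p$.*

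Table 1: Squared error on $\Theta_{\rm sep}$ under the conditions of Theorem 3.

| Method | Bits kept | Efficient? | Rate |
|---|---|---|---|
| Target-guided training | All data | Yes | $s\log p/n_{\mathcal S}$ |
| Unrestricted pre-training | $O(Ks\log p)$ | No | $s\log p/n_{\mathcal S}$ |
| Best efficient pre-training | $O(Ks\log p)$ | Yes | $s\log p/n_0$ |
| Best efficient pre-training | $B\le Kp$ | Yes | $s\log p/N_B$ |

For example, the conditions hold with $K=p$, $s\asymp p^{1/100}$, $a\asymp p^{1/200}$, $n\asymp p^{1/10}$ and $n_0\asymp np^{1/1000}$.

### 3.3 The Main Tool

The lower bound surrounds the true signal with many decoys. Their variances add, so a sharp bound needs each decoy to use only as many matrix entries as the true signal. Each decoy must also be so hard to detect that $Kp$ of them go unnoticed.

Let $Q$ be the uniform law on $\{\pm1\}^{K\times p}$. For $H\in\{0,\pm1\}^{K\times p}$, let $\bar H$ be $H$ with its zeros replaced by independent uniform signs.

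**Proposition 1.** *Under Assumptions 2 and 3 there is a random triple $(H,\mathcal R,\mathcal C)$ with the following properties. The sets $\mathcal R\subset[K]$ and $\mathcal C\subset[p]$ contain each index independently, with probabilities $2a/K$ and $s/(2p)$ respectively, and:*

*(i) $\mathbb P(H_e\ne0)\le16as/(Kp)$ for every entry $e$.*

*(ii) $(\bar H,\mathcal R,\mathcal C)$ is within total variation $o(1)$ of $(Y,\mathcal R,\mathcal C)$, where $Y$ equals one on $\mathcal R\times\mathcal C$ and is uniform elsewhere.*

*(iii) For each fixed $D$, uniformly over $\{0,1\}$-valued circuits $f$ of size at most $p^D$,*
$$|\mathbb Ef(\bar H)-\mathbb E_Qf|=o(1/(Kp)).$$

**Remark 2.** A plain planted block satisfies (i) and (ii) but fails (iii), as one sees by summing the entries. Nagda and Raghavendra (2025) obtain very small distinguishing advantage by reweighting the law of the whole graph, which does not provide (i).

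## 4 Discussion

Under the planted clique conjecture, the retraining problem of Liu et al. (2025) has a negative answer in the following sense. Whenever the sources offer an unbounded gain, an efficient scheme that realizes it must keep as many bits, up to a constant, as the full table of source scores.

The lower bound extends to any model class containing our instances. The matching upper bound uses the isotropic Gaussian design. The exponent $1/100$ is not optimized, and we do not know the largest range in which the law holds. Some lower limit on $N_B$ is necessary, since one sparse estimate per source already gives error $s\log p/n$. Our results concern the size of the pre-trained model. The time needed to serve each new target is a separate question.

# Supplement

## A Notations

Write $L=\log p$, $m=K\wedge p$ and $q=m^{1/100}$. Then $a,s\le q$, and $m,K,p$ are polynomially related. Throughout, $p$ is large.

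An event is *likely* if it fails with probability at most $p^{-D_0}$, for a sufficiently large constant $D_0$. Our estimators lie in the unit ball, so such failures do not affect the upper bounds. Neither does arithmetic at a sufficiently high polynomial precision.

We view $\alpha\subset[K]\times[p]$ as a bipartite graph touching $r(\alpha)$ rows and $\ell(\alpha)$ columns. A *square* is a full $2\times2$ rectangle. Put $\chi_\alpha(Y)=\prod_{e\in\alpha}Y_e$ and $\hat f(\alpha)=\mathbb E_Q[f\chi_\alpha]$.

## B Technical Details for the Upper Bounds

### B.1 Proof of Theorem 1(a)

If $n_0\ge N_B/2$, apply Lemma 1 to the target score.

Otherwise $Ba/(Kp)\ge p^\epsilon/2$. The count $a'$ is hypergeometric with mean $\gtrsim Ba/(Kp)$. By Chernoff's bound, $a'n\gtrsim N_B$ is likely.

We next check the slot size. Given the responses of source $k$, the coordinates of $\sqrt n z^{(k)}$ outside the support of $\beta^{(k)}$ are independent $N(0,\|\tilde y\|_2^2/n)$. It is therefore likely that their squares sum to $O(p)$, and that the remaining coordinates are $O(\sqrt n)$. Encode each integer $i$ by a prefix code of length $O(\log(2+|i|))$. The score and its index then take $O(p+sL)=O(p)$ bits.

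Condition on the retained set. By Lemma 1(ii), the average of the $a'$ unrounded scores is likely within $\lambda(a'n)/2$ of its mean in every coordinate. The rounding errors are conditionally independent, centered and bounded by $n^{-1/2}$. Hoeffding's inequality gives the same bound for their average. Parts (iii) and (i) of Lemma 1 finish the proof. □

### B.2 Proof of Theorem 2

Split each source into two halves. For each $A\subset[K]$ with $|A|=a$, average the first-half scores over $A$. Threshold the result at $\lambda(a\lfloor n/2\rfloor)$ and keep its $s$ largest coordinates. Call this vector $\theta_A$.

Truncation at most doubles the distance to an $s$-sparse vector. So for a fixed $A_0\subset\mathcal S$, Lemma 1 makes it likely that
$$\|\theta_{A_0}-\theta^{(0)}\|_2\lesssim\sqrt{sL/n_{\mathcal S}}+h.$$

For each source $k$, let $\hat\theta_k$ be the candidate $\theta_A$ nearest to its second-half score. Store the $s$-sparse vector $\Gamma^\dagger(\hat\theta_k)$ to inverse-polynomial precision, using $O(sL)$ bits. The fine-tuner returns the vector stored for the smallest $k\in\mathcal S$.

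Let $\xi$ be the centered second-half score of this source, and condition on the first halves. There are at most $K^{2a}$ differences of candidates. By Lemma 1(ii), it is likely that $\langle\xi,w\rangle\le\Delta\|w\|_2$ for every such difference $w$, with $\Delta\lesssim\sqrt{aL/n}$. By the choice of $\hat\theta_k$,
$$\|\hat\theta_k-\theta^{(k)}\|_2^2-\|\theta_{A_0}-\theta^{(k)}\|_2^2\le2\Delta\|\hat\theta_k-\theta_{A_0}\|_2 .$$
The triangle inequality gives $\|\hat\theta_k-\theta^{(k)}\|_2\le\|\theta_{A_0}-\theta^{(k)}\|_2+2\Delta$. Finally, $\|\theta^{(k)}-\theta^{(0)}\|_2\lesssim h$, and $aL/n\le sL/n_{\mathcal S}$ because $a^2\le s$. □

### B.3 Proof of Theorem 3(a)

It is likely that $\|z^{(0)}-\theta^{(0)}\|_\infty\le\lambda(n_0)$. Each $\hat w_j$ then lies between $0$ and $\theta_j^{(0)}$, within $2\lambda(n_0)$ of the latter. By (2) and Lemma 1(i),
$$\langle\hat w,\theta^{(0)}\rangle\ge\|\hat w\|_2^2,\qquad \|\hat w\|_2\gtrsim L/\sqrt n\gg\lambda(n).$$
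Also $\langle\hat w,\theta^{(k)}\rangle=0$ for every outlier.

Since $\hat w$ is independent of the sources, it is likely that $|\langle\hat w,z^{(k)}-\theta^{(k)}\rangle|\le\lambda(n)\|\hat w\|_2$ for all $k$. Rule (1) then returns $\hat{\mathcal S}=\mathcal S$. Apply Lemma 1 to the average over the fixed set $\mathcal S$. □

### B.4 Lemma

**Lemma 1.** *(i) On the unit ball, $\Gamma(\beta)=c(\|\beta\|_2)\beta$ with $c\asymp1$, and $\Gamma$ is bi-Lipschitz. The map $\Gamma^\dagger$ is Lipschitz and can be approximated by polynomial-size circuits to any inverse-polynomial accuracy.*

*(ii) Let $\bar z$ average $N$ independent terms $\tilde yx$ from any of the tasks. For a fixed unit vector $w$ and $t\le N$, we have $|\langle w,\bar z-\mathbb E\bar z\rangle|\lesssim\sqrt{t/N}$ with probability at least $1-2e^{-t}$.*

*(iii) Let $\bar\theta$ be an average of vectors $\theta^{(k)}$ with $k\in\mathcal S\cup\{0\}$. If $\|z-\bar\theta\|_\infty\le\lambda$, then $\|\mathrm{ST}_\lambda(z)-\theta^{(0)}\|_2\lesssim\sqrt s\lambda+h$.*

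*Proof.* Let $g\sim N(0,1)$. Gaussian integration by parts gives $c(r)=\mathbb E\psi''(rg)$. At radius $r\le1$, the Jacobian of $\Gamma$ is symmetric with eigenvalues $\mathbb E\psi''(rg)$ and $\mathbb E[g^2\psi''(rg)]$. Both are at most $\bar\psi$, and both are bounded away from zero by continuity. Inverting $\Gamma$ needs only a table of one scalar Lipschitz function. This proves (i).

Assumption 1 makes $\tilde y$ sub-Gaussian with bounded norm, so (ii) is Bernstein's inequality.

For (iii), coordinate $j$ has error at most $|\bar\theta_j-\theta_j^{(0)}|+2\lambda\mathbb 1\{\theta_j^{(0)}\ne0\}$, and $\|\bar\theta-\theta^{(0)}\|_2\le\bar\psi h$. □

## C Technical Details for the Lower Bounds

### C.1 Proofs of Theorems 1(b) and 3(b)

For one observation, Assumption 1 gives
$$\mathrm{KL}(\mathbb P_\beta\|\mathbb P_{\beta'})\le\bar\psi\|\beta-\beta'\|_2^2/2.\tag{3}$$
Set all source parameters to zero and take $\beta^{(0)}\in\{0,he_1\}$. Since $n_0h^2\le1$, Le Cam's method gives risk $\gtrsim h^2$. It remains to prove the bound $sL/N_B$ on $\Theta(0)$.

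Take $\mu$ and $\pi_\pm$ from Lemma 2 with $J=\lceil4/\epsilon\rceil$. For a small constant $c_0$ chosen in Step 4, set
$$v_*=p^{-\epsilon/2},\quad v=\frac{c_0nL}{N_B},\quad T=\Big\lfloor\frac{Kp}{128vas}\Big\rfloor,\quad \varsigma=\sqrt{2\psi''(0)n},\quad \tau=\frac{\mu\sqrt v}{\varsigma}.$$
Since $np^\epsilon\le N_B\le2an$,
$$\frac{c_0L}{2a}\le v=o(v_*),\qquad \frac{Kp}{256vas}\le T\le Kp,\qquad \tau^2\asymp\frac{c_0L}{N_B}.\tag{4}$$
Suppose, for a contradiction, that an efficient scheme has maximal risk at most $s\tau^2/480$ for infinitely many $p$.

**Step 1: A sequence of experiments.** Take $T$ independent copies $(H_i,\mathcal R_i,\mathcal C_i)$ of the triple in Proposition 1, called layers. Independently for every layer $i$ and column $j$, let $v_{ij}=v_*$ with probability $v/v_*$, and $v_{ij}=v$ otherwise. Define
$$\beta_{ij}=\frac{\mu\sqrt{v_{ij}}}{\varsigma}\mathbb 1\{j\in\mathcal C_i\},\qquad W_i=(\mathcal R_i,\beta_i).$$
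Draw independent $\zeta^\pm_{ie}\sim\pi_\pm$ and $\xi_e\sim N(0,1)$. For $e=(k,j)$ and $1\le t\le T$, put
$$V^t_e=\sum_{i\le t}v_{ij}|H_{ie}|,\qquad Z_e^t=\sum_{i\le t:\,H_{ie}\ne0}\sqrt{v_{ij}}\,\zeta_{ie}^{H_{ie}}+\sqrt{(1-V_e^t)_+}\,\xi_e .$$

We convert a matrix $Z$ with rows $Z_k^\top$ into source datasets. For source $k$, draw $n$ responses from the GLM with parameter zero, and an $n\times p$ standard Gaussian matrix $G$. If $\|\tilde y\|_2\le\varsigma$, use the design
$$X=\varsigma^{-1}\tilde yZ_k^\top+(I_n-\varsigma^{-2}\tilde y\tilde y^\top)^{1/2}G.\tag{5}$$
Otherwise use $X=G$.

In *experiment $t$*, the pre-trainer receives the datasets made from $Z^t$. The fine-tuner receives $\mathcal S=\mathcal R_1$ and a fresh target sample with parameter $\beta_1$. Let $\mathcal W=\{j:\beta_{1j}=\tau\}$ be the set of weak coordinates, and let $\hat{\mathcal C}=\{j:\hat\beta_j\ge\tau/2\}$. Write $\mathbb P_t(E)$ for the probability in experiment $t$ of
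$$E=\{|\hat{\mathcal C}|\le2s,\ |\hat{\mathcal C}\cap\mathcal W|\ge s/4\}.$$

**Step 2: The scheme succeeds in experiment 1.** With probability $1-o(1)$,
$$a\le|\mathcal R_1|\le3a,\qquad|\mathcal C_1|\le s,\qquad|\mathcal W|\ge s/3.\tag{6}$$
On this event $\|\beta_1\|_2^2\lesssim sv_*/n=o(1)$.

Since $(\pi_++\pi_-)/2=N(0,1)$, we can generate $Z^1$ equivalently as
$$Z_e^1=\sqrt{v_{1j}}\,\zeta_{1e}^{\bar H_{1e}}+\sqrt{1-v_{1j}}\,\xi_e .$$
Apply Proposition 1(ii), and then Lemma 2 to the at most $3as$ planted entries. At total variation cost $o(1)+O(as/p)$, the rows become independent given $W_1$, with law $N(\varsigma\beta_1,I_p)$ on $\mathcal R_1$ and $N(0,I_p)$ elsewhere.

Outside $\mathcal R_1$, the conversion now produces exactly the GLM with parameter zero. For a source in $\mathcal R_1$, we have $\|\tilde y\|_2\le\varsigma$ except with probability $e^{-\Omega(n)}$. On that event, (5) produces independent covariates with $x\mid y\sim N(\tilde y\beta_1,I_p)$. By Lemma 3, replacing all such observations by GLM observations with parameter $\beta_1$ costs squared Hellinger distance
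$$O(an\|\beta_1\|_2^4)=O(as^2v_*^2/n)=o(1).$$
Thus experiment 1 is within total variation $o(1)$ of a mixture of models in $\Theta(0)$.

By Markov's inequality, $\|\hat\beta-\beta_1\|_2^2\le s\tau^2/48$ with probability at least $0.9-o(1)$. This forces $|\hat{\mathcal C}\triangle\mathcal C_1|\le s/12$, which with (6) implies $E$. Hence
$$\mathbb P_1(E)\ge0.9-o(1).\tag{7}$$
By averaging, fix the scheme's random bits so that (7) still holds.

**Step 3: The decoys go unnoticed.** The variable $V^T_e$ is a sum of independent terms in $[0,v_*]$. By Proposition 1(i), its mean is at most $T\cdot2v\cdot16as/(Kp)\le1/4$. Chernoff's bound gives
$$\mathbb P(\max_eV_e^T>1/2)\le Kp\,e^{-1/(12v_*)}=o(1/T).$$

Fix $t\ge2$ and work on the event $\max_eV_e^{t-1}\le1/2$, which is independent of layer $t$. For a sign matrix $Y$, define
$$Z_e(Y)=\sum_{i<t:\,H_{ie}\ne0}\sqrt{v_{ij}}\,\zeta_{ie}^{H_{ie}}+\sqrt{v_{tj}}\,\zeta_{te}^{Y_e}+\sqrt{1-V_e^{t-1}-v_{tj}}\,\xi_e .$$
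Conditionally on the first $t-1$ layers, this matrix has the law of $Z^{t-1}$ if $Y\sim Q$. It has the law of $Z^t$ if $Y=\bar H_t$.

Now fix all the randomness in the experiment other than $Y$, including $W_1$ and the target sample. By (5), column $j$ of source $k$ is one of two fixed vectors, selected by the bit $Y_{kj}$. Their rounded values can be written into a circuit. The indicator of $E$ is therefore a circuit in $Y$, with a polynomial size bound that does not depend on $t$ or on the fixed values.

Proposition 1(iii) gives $|\mathbb P_t(E)-\mathbb P_{t-1}(E)|=o(1/T)$, uniformly in $t$. Summing,
$$\mathbb P_T(E)\ge0.9-o(1).\tag{8}$$

**Step 4: No scheme succeeds in experiment $T$.** Here the $W_i$ are independent, and the layers enter $M$ symmetrically. Therefore, by (4),
$$I(W_1;M)\le\frac1TI(W_1,\dots,W_T;M)\le\frac BT\le256c_0sL\,\frac{Bn_{\mathcal S}}{KpN_B}\le256c_0sL .$$

Define a reference law $\mathbb P'$ for $(W_1,M,\mathcal D^{(0)})$. It keeps the marginals of $W_1$ and $M$ but makes them independent. It draws the target sample from $\beta_1$ with the coordinates in $\mathcal W$ set to zero. By (3) and (4),
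$$\mathrm{KL}(\mathbb P_T\|\mathbb P')\le I(W_1;M)+\bar\psi n_0\tau^2s/4\le C_2c_0sL,$$
where $C_2$ does not depend on $c_0$.

Under $\mathbb P'$, condition on $\mathcal C_1\setminus\mathcal W$. The fine-tuner's input is then independent of $\mathcal W$, and each remaining column belongs to $\mathcal W$ independently with probability at most $s/p$. Thus
$$\mathbb P'(E)\le2^{2s}(s/p)^{s/4}\le e^{-sL/5}.$$
Data processing gives $\mathbb P_T(E)\log(1/\mathbb P'(E))\le\mathrm{KL}(\mathbb P_T\|\mathbb P')+\log2$. Hence $\mathbb P_T(E)\le5C_2c_0+o(1)$. The choice $c_0=1/(10C_2)$ contradicts (8) and proves Theorem 1(b).

**Step 5: The instances are separated.** Assume the conditions of Theorem 3. Each coordinate in $\mathcal C_1\setminus\mathcal W$ has squared size of order $v_*/n\gg L^2/n_0$. Their number is binomial with mean $sv/(2v_*)\to\infty$. With probability $1-o(1)$, their total squared size is
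$$\gtrsim sv/n\gtrsim sL/(an)\ge aL/n\gg L^2/n .$$
The outliers are zero. So the mixture in Step 2 is supported on $\Theta_{\rm sep}$ up to probability $o(1)$, and the same argument proves Theorem 3(b). □

### C.2 Proof of Proposition 1

We mix two constructions. The first contains the planted block and cancels every Fourier coefficient whose graph has a vertex of degree one. The second cancels the squares.

**Step 1: A centered block.** Draw independent row labels $u_k$ and column labels $w_j$ with
$$\mathbb P(u_k=1)=\frac{2a}K,\quad \mathbb P(u_k=-1/q)=\frac{2aq}K,\qquad \mathbb P(w_j=1)=\frac s{2p},\quad \mathbb P(w_j=-1/q)=\frac{sq}{2p}.$$
They are zero otherwise, so all have mean zero. Let $\mathcal R=\{k:u_k=1\}$ and $\mathcal C=\{j:w_j=1\}$.

Given the labels, independently set $H'_{kj}=\operatorname{sign}(u_kw_j)$ with probability $|u_kw_j|$, and $H'_{kj}=0$ otherwise. Then
$$\mathbb P(H'_e\ne0)=4as/(Kp),\tag{9}$$
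and $\bar H'$ has conditionally independent entries with means $u_kw_j$.

We check (ii) for $H'$. Condition on $\mathcal R,\mathcal C$ with $|\mathcal R|\le3a$ and $|\mathcal C|\le s$. Condition also on there being at most $q^4$ negative row labels. These events have probability $1-o(1)$.

For two independent draws of the negative labels, let $I$ and $I'$ count their common rows and columns. The chi-square divergence from the plain planted block satisfies
$$1+\chi^2\le\mathbb E\exp\Big\{\frac{|\mathcal R|I'+|\mathcal C|I}{q^2}+\frac{II'}{q^4}\Big\}\le\mathbb Ee^{I+2I'}.$$
Removing the last conditioning costs a factor $1+o(1)$. Then $I$ and $I'$ are independent binomials with means $O(q^4/m)=o(1)$. Hence $\chi^2=o(1)$.

**Step 2: Its effect on circuits.** Let $\sigma=4q^2$, and let $P_\sigma$ be the planted law of Lemma 5. Draw labels $u',w'$ whose nonzero values have the probabilities above multiplied by $K/\sigma$ and $p/\sigma$, respectively. These are valid distributions because $a,s\le q$.

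Let $\Xi$ be a sign matrix with conditionally independent entries of means $u'_kw'_j$. For an independent $Y\sim P_\sigma$, the entrywise product $Y\odot\Xi$ has the law of $\bar H'$.

Apply Lemma 5 to $Y\mapsto\mathbb E_\Xi f(Y\odot\Xi)$, whose Fourier coefficients are $\hat f(\alpha)\mathbb E\chi_\alpha(\Xi)$. We obtain
$$\mathbb Ef(\bar H')=\sum_{r(\alpha)+\ell(\alpha)\le d}\hat f(\alpha)\,\phi'(\alpha)+o(1/(Kp)),$$
where
$$\phi'(\alpha)=\prod_k\mathbb Eu_k^{\deg_\alpha k}\prod_j\mathbb Ew_j^{\deg_\alpha j}$$
and the products run over the vertices of $\alpha$.

This coefficient vanishes if some degree is one. A nonempty surviving $\alpha$ is therefore a square, or has $r,\ell\ge2$ and $r+\ell\ge5$. Call the latter kind *large*.

There are at most $K^rp^\ell2^{r\ell}$ graphs with given $r,\ell$, and $|\phi'(\alpha)|\le(4q/K)^r(4q/p)^\ell$. So the sum of $\phi'(\alpha)^2$ over large $\alpha$ with $r+\ell\le d$ is $O(q^{10}/(K^2p^2m))$. By Cauchy–Schwarz and Parseval,
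$$\mathbb Ef(\bar H')=\mathbb E_Qf+\Lambda'f_\square+o(1/(Kp)).\tag{10}$$
Here $f_\square$ is the average of $\hat f$ over all squares, and
$$0<\Lambda'=\binom K2\binom p2(\mathbb Eu_1^2\,\mathbb Ew_1^2)^2\le a^2s^2 .$$

**Step 3: A block with negative square count.** Put $b=\lceil q^6\rceil$ and $\kappa=b^{-2/3}$. Let $A_1,A_2,A_3$ be independent uniform $b\times b$ sign matrices. Given these, let $A_4$ have independent sign entries with
$$\mathbb E[A_4\mid A_1,A_2,A_3]=-\kappa\operatorname{sign}(A_3A_1^\top A_2),\qquad A=\begin{pmatrix}A_1&A_2\\A_3&A_4\end{pmatrix}.$$
The sign is taken entrywise, with $\operatorname{sign}0=0$. Place $A$ in a $K\times p$ zero matrix by uniformly random row and column injections. Call the result $H''$, and set $\phi''(\alpha)=\mathbb E\chi_\alpha(\bar H'')$.

Negating any row or column of $A$ preserves its law. So $\phi''(\alpha)=0$ unless all degrees are even. Again, only the empty graph, squares and large graphs survive.

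We sum $\mathbb E\chi_\alpha(A)$ over squares, according to how many of their entries lie in $A_4$.

- Squares with no such entry contribute zero.
- Those with one contribute $\mathbb E\langle A_4,A_3A_1^\top A_2\rangle\le-\kappa b^3/2$. Indeed, each entry of $A_3A_1^\top A_2$ is distributed as a sum of $b^2$ independent signs, so Khintchine's inequality applies.
- Those with two contribute $\mathbb E\sum_{j<j'}(A_2^\top A_2)_{jj'}(A_4^\top A_4)_{jj'}$ and the analogous sum for $A_3A_3^\top$ and $A_4A_4^\top$. In each term, the first factor has mean absolute value at most $\sqrt b$. The second has conditional mean at most $\kappa^2b$ in absolute value. The total is at most $\kappa^2b^{7/2}$.
- Those with four contribute at most $\kappa^4b^4$.

The sum is therefore $-\Lambda''$, with
$$\Lambda''\ge b^{7/3}/2-b^{13/6}-b^{4/3}\ge b^{7/3}/3.$$
By symmetry, every square of the full matrix has $\phi''=-\Lambda''/\{\binom K2\binom p2\}$.

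To bound the large graphs, reveal the entries of $A$ with those of $A_4$ last. Each entry has conditional mean at most $\kappa$ in absolute value, given any collection of earlier entries. The marginal density of any $r\times\ell$ submatrix thus has second moment at most $(1+\kappa^2)^{r\ell}$ under the uniform law. This is at most $e^\ell$, since $r\le2b$. By Parseval, the same bound holds for the sum of its squared Fourier coefficients.

Fix $r$ rows and $\ell$ columns of the full matrix. The injections cover them with probability at most $(2b/K)^r(2b/p)^\ell$. If they are not covered, every character touching all of them has conditional mean zero. Cauchy–Schwarz, followed by summation over these rows and columns, gives
$$\sum_{r(\alpha)=r,\ \ell(\alpha)=\ell}\phi''(\alpha)^2\le(4b^2/K)^r(4eb^2/p)^\ell .$$
The sum over all large graphs is $O(b^{10}/(K^2p^2m))=o((Kp)^{-2})$, because $b^{10}\asymp m^{0.6}$. Consequently
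$$\mathbb Ef(\bar H'')=\mathbb E_Qf-\Lambda''f_\square+o(1/(Kp)).\tag{11}$$

**Step 4: Mixing.** Let $\eta=\Lambda'/(\Lambda'+\Lambda'')$. Independently of everything else, take $H=H''$ with probability $\eta$, and $H=H'$ otherwise. Keep $\mathcal R,\mathcal C$ from Step 1.

The square terms in (10) and (11) cancel. Applying this to a worst circuit of the allowed size for each $p$ proves (iii).

Since $\eta\le3a^2s^2b^{-7/3}=o(1)$, Step 1 proves (ii).

Finally, $4b^2\eta\le12a^2s^2/q^2\le12as$. Together with (9), this proves (i). □

### C.3 Lemmas

**Lemma 2** (Gaussian conversion). *For every integer $J\ge1$ there are $\mu\in(0,1]$ and laws $\pi_\pm$ with $(\pi_++\pi_-)/2=N(0,1)$ and the following property. For $0<v<1$ and independent $\zeta\sim\pi_+$ and $\xi\sim N(0,1)$, the law of $\sqrt v\zeta+\sqrt{1-v}\,\xi$ is within total variation $2v^{J/2}$ of $N(\mu\sqrt v,1)$.*

*Proof.* Work in $L^2$ of the standard Gaussian law, with Hermite basis $(h_i)$. The set $\{(\langle g,h_i\rangle)_{i=0}^J:|g|\le1\}$ is convex and symmetric. It lies in no hyperplane, as one sees by taking $g$ to be the sign of a polynomial. It therefore contains a neighborhood of zero.

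Let $e_\mu(z)=e^{\mu z-\mu^2/2}$. For small $\mu>0$, we can thus choose $|g|\le1$ such that $1+g-e_\mu$ is orthogonal to $h_0,\dots,h_J$. Let $\pi_\pm$ have densities $1\pm g$.

The map $\zeta\mapsto\sqrt v\zeta+\sqrt{1-v}\,\xi$ multiplies the $i$-th Hermite coefficient of a density by $v^{i/2}$. It sends $e_\mu$ to $e_{\mu\sqrt v}$. The resulting $L^1$ distance is at most $v^{J/2}\|1+g-e_\mu\|_2\le4v^{J/2}$. □

**Lemma 3** (Inverse regression). *Let $\|\beta\|_2\le1$. Draw $y$ from the GLM with parameter zero, and then draw $x\sim N(\tilde y\beta,I_p)$. The squared Hellinger distance from this law to $\mathbb P_\beta$ is $O(\|\beta\|_2^4)$.*

*Proof.* With $t=x^\top\beta$, the two densities relative to $\mathbb P_0$ are
$$f_1=e^{\tilde yt-\tilde y^2\|\beta\|_2^2/2},\qquad f_2=e^{\tilde yt-\{\psi(t)-\psi(0)-\psi'(0)t\}} .$$
Their log-ratio $U$ satisfies $|U|\le(\tilde y^2\|\beta\|_2^2+\bar\psi t^2)/2$. Under either law, $\mathbb E\tilde y^4\lesssim1$ and $\mathbb Et^4\lesssim\|\beta\|_2^4$. Now integrate $(\sqrt{f_1}-\sqrt{f_2})^2\le U^2(f_1+f_2)/4$. □

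Call a sequence of real functions of sign matrices *tractable* if it is polynomially bounded and, for every $D$, is uniformly approximated within $p^{-D}$ by polynomial-size circuits. Tractability is preserved by taking absolute values, and by adding constant-degree polynomials with bounded coefficients.

It is also preserved by $g\mapsto\mathbb E_\Phi g(\Phi(\cdot))$, where $\Phi$ is a random map on polynomially many signs, each of whose output entries is a constant or a signed input entry. Indeed, by Hoeffding's inequality and a union bound over inputs, some polynomial-size sample of maps approximates this expectation uniformly. That sample can be written into the circuit.

Let $P_{r,\ell}$ be $Q$ with a uniformly placed $r\times\ell$ block set to one. The next lemma uses the embedding idea of Hirahara and Shimizu (2024).

**Lemma 4** (Domination). *Under Assumptions 2 and 3, let $g\ge0$ be tractable and let $D$ be fixed. For all large $p$ and all $r,\ell\le m^{1/7}$,*
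$$\mathbb E_{P_{r,\ell}}g\le m\,\mathbb E_Qg+p^{-D}.$$

*Proof.* Suppose this fails along a sequence, and put $\delta=\mathbb E_{P_{r,\ell}}g$. Necessarily $r,\ell\ge1$. Let $\nu=\lfloor\sqrt m\rfloor$ and $\omega=\lfloor\nu^{1/3}\rfloor$.

Given a graph $G$ on $\nu$ vertices, independently put each vertex into $U$, into $U'$, or into neither. The first two choices have probabilities $r/\omega$ and $\ell/\omega$. Embed the signed adjacency matrix $G[U,U']$ in a $K\times p$ matrix by random injections, and fill the other entries with uniform signs. Call the result $Y$. The function $F(G)=\mathbb E[g(Y)\mid G]$ is tractable.

Without a planted clique, $Y\sim Q$. Hence $\mathbb EF\le\delta/m$. Markov's inequality gives $F\le\delta/\{8(\omega+1)^2\}$ with probability $1-o(1)$.

With a planted $\omega$-clique, let $\mathcal E$ be the event that $U$ and $U'$ contain exactly $r$ and $\ell$ clique vertices. It is independent of the graph and its clique. It is a most probable outcome of a multinomial with at most $(\omega+1)^2$ outcomes, so $\mathbb P(\mathcal E)\ge(\omega+1)^{-2}$.

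Condition on the clique and on $U,U'$ satisfying $\mathcal E$. Let $\bar g$ be the average of $g$ over row and column permutations. Let $X$ equal one on $[r]\times[\ell]$ and be uniform elsewhere. The conditional mean of $g(Y)/\delta$, given also $G$, is distributed as
$$\mathbb E[\bar g(X)/\delta\mid X_{\mathcal I}],\tag{12}$$
where $\mathcal I$ is any $|U|\times|U'|$ rectangle containing the planted block.

Tilt the law of $X$ by the density $\bar g/\delta$. The relative entropy of this tilt is at most $\log(\max g/\delta)=O(L)$. Expression (12) is its marginal density on $\mathcal I$.

A uniformly chosen such rectangle contains each free entry with probability at most $\nu/m$. Under the tilted law, Shannon entropies satisfy
$$\mathsf H(X_{\mathcal I})\ge\sum_{e\in\mathcal I}\mathsf H(X_e\mid X_{<e}).$$
Averaging over $\mathcal I$ shows that the marginal has relative entropy $O(\nu L/m)=o(1)$ on average. By symmetry, this holds for every $\mathcal I$. Pinsker's inequality now shows that (12) is at least $1/2$ with probability $1-o(1)$.

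By Markov's inequality, for all but an $o(1)$ fraction of planted graphs, this happens for at least half of the conditional mass of $(U,U')$ given $\mathcal E$. For those graphs $F\ge\delta/\{4(\omega+1)^2\}$.

Since $\delta>p^{-D}$ and $p\le\nu^{O(1)}$, thresholding a polynomial-size approximation of $F$ contradicts Assumption 3. □

The last lemma follows the projection and resampling argument of Nagda and Raghavendra (2025).

**Lemma 5** (Truncation). *Let $P_\sigma$ be $Q$ with ones planted on a block whose rows and columns are selected independently, with probabilities $\sigma/K$ and $\sigma/p$. Under Assumptions 2 and 3 there is a constant $d\ge4$ such that, for $\sigma=4q^2$ and every tractable $f$ with $|f|\le1$,*
$$\mathbb E_{P_\sigma}f=\sum_{r(\alpha)+\ell(\alpha)\le d}\hat f(\alpha)\Big(\frac\sigma K\Big)^{r(\alpha)}\Big(\frac\sigma p\Big)^{\ell(\alpha)}+o(1/(Kp)).$$

*Proof.* The untruncated sum is exact. Put $\gamma=m^{-1/20}$ and
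$$g=\sum_{r(\alpha)+\ell(\alpha)>d}\gamma^{r(\alpha)+\ell(\alpha)}\hat f(\alpha)\chi_\alpha .$$
The truncation error equals $\mathbb E_{P_{\sigma/\gamma}}g$. Parseval gives $\mathbb E_Q|g|\le\gamma^d$.

Keep each row and column independently with probability $\gamma$, and resample every entry outside the kept rectangle. Averaging $f$ over this operation multiplies $\hat f(\alpha)$ by $\gamma^{r(\alpha)+\ell(\alpha)}$. The function $g$ is this average minus a constant-degree polynomial. So $|g|$ is tractable.

The law $P_{\sigma/\gamma}$ is a mixture of laws $P_{r,\ell}$, and $\sigma/\gamma\le m^{1/10}$. The probability that $r$ or $\ell$ exceeds $m^{1/7}$ is smaller than every inverse polynomial. Lemma 4 therefore gives, for every fixed $D$,
$$\mathbb E_{P_{\sigma/\gamma}}|g|\le m\gamma^d+2p^{-D}.$$
This is $o(1/(Kp))$ once $d$ and $D$ are large enough in terms of $\epsilon$. □
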